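\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[teo]{Definition}
\newtheorem{oss}[teo]{Remark}
\newtheorem{ex}[teo]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H^1}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\title{Negligible Singular Sets and Sharp Lipschitz Estimates in Constrained Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the admissible control set defined by finitely many continuous inequality constraints, on a compact control space and a quasiconvex state space. We assume that the strictly admissible controls form a non empty dense subset of it, and that, outside a compact set $Z$ of controls, the data are $C^1$ and the linearized constraints have uniformly bounded solutions. No rank condition is imposed. We prove that the admissible set is a Lipschitz function of the state, with a sharp constant, if $Z$ is \emph{negligible}: it is totally disconnected, and every arc of finite length outside $Z$ meets $Z$ in zero length. On a Lipschitz manifold whose charts are $C^1$ outside $Z$, we show that every other compact set $Z$ admits a counterexample. For Lipschitz dynamics and utility, we deduce a sharp estimate for the value function of a finite horizon discrete-time stochastic control problem.\\
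The last section applies the results to controls which range in a box.
\end{abstract}

\begin{quote}\small
{\bf Key words.} Dynamic programming, multifunctions, Hausdorff metric, degenerate constraints, removable sets.\\
{\bf AMS subject classifications.} 49J53, 49L20, 90C31, 28A75.
\end{quote}

\bigskip

In discrete-time dynamic programming, Lipschitz estimates pass from one value function to the next as soon as the set $U(x)=\{u\in\M:{\bf c}(u,x)\le0\}$ of admissible controls is Lipschitz in the state $x$ for the Hausdorff metric. Our purpose is to determine at which controls the space $\M$ and the constraints ${\bf c}$ may be singular without destroying this property.

Papi and Sbaraglia \cite[Theorem 4.1]{PS} consider a Lipschitz manifold $\M$ and the set $\D$ of controls where the data are not smooth or the constraints are dependent. They assume a bound on the derivative of the implicit function outside $\D$. If $U(x)$ never meets $\D$ (case {\bf (A)}), they prove that $U$ is Lipschitz. If $U(x)\setminus\D$ is only dense in $U(x)$ (case {\bf (B)}), they obtain uniform continuity. Their Lipschitz estimate for case {\bf (B)}, \cite[Theorem 4.2]{PS}, requires uniformly invertible Jacobian minors and Lipschitz derivatives.

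The local theory goes back to \cite{Rob}, \cite{Roc}. The Mangasarian--Fromovitz condition has since been relaxed to conditions of constant rank or constant positive linear dependence \cite{MS}, \cite{MM}, and to the conditions of \cite{GM}. These results produce a linear error bound at a point where the data are smooth. The coderivative and graphical derivative criteria \cite{DR} characterize the local Lipschitz property, but they have to be evaluated at the singular points too.

We show that the two kinds of singular controls in case {\bf (B)} behave differently. Controls where the data are $C^1$ and the constraints are merely dependent are harmless, however many they are. In particular, for $C^1$ data the hypotheses of \cite[Theorem 4.1]{PS} already imply Lipschitz continuity in case {\bf (B)}, with the constant of case {\bf (A)}. A compact set $Z$ of nonsmooth controls is harmless if it is negligible in the sense of the abstract. Both facts follow from Theorem \ref{MAIN}, which assumes the density of the strictly admissible controls and a coordinate-free bound on the linearized constraints outside $Z$. Theorem \ref{CONV} shows that, on a Lipschitz manifold regular outside $Z$, these assumptions guarantee Lipschitz continuity \emph{only if} $Z$ is negligible. A compact set of $\sigma$-finite length is negligible exactly when it is purely unrectifiable. In general pure unrectifiability is not enough, although some negligible sets have full Hausdorff dimension.

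We replace the Implicit Function Theorem by Euler polygons, as in viability theory \cite{Aub}. The passage from pointwise to global estimates is in the spirit of \cite[Theorem 3D.3]{DR}. It uses test functions obtained by discounting the length of paths near $Z$, a device taken from Bate \cite{Bate} and from Aliaga, Gartland, Petitjean and Proch\'azka \cite{AGPP}. In \cite{AGPP}, locally \emph{flat} functions characterize pure unrectifiability. Our problem calls for locally \emph{constant} functions, which single out a smaller class of sets.

The paper is organized as follows. Section \ref{MODEL} describes the control problem. Section \ref{METRIC} introduces and characterizes negligible sets, and Section \ref{NOT} fixes the notation for the constraints. Section \ref{REG} contains the results on multifunctions and on the value function. Section \ref{APP} deals with boxes and with an asset-allocation model.

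\section{The Dynamic Programming Algorithm}\label{MODEL}

Let the state evolve according to
\begin{equation}\label{DS}
x_{k+1}=f_k(x_k,u_k,y_k),\qquad f_k:X_k\times\M_k\times\mathcal Y_k\to X_{k+1},\qquad 0\le k<N.
\end{equation}
The state spaces $X_k$ and the compact control spaces $\M_k$ are subsets of Euclidean spaces. The disturbances $y_k$ are independent random variables with values in measurable spaces $\mathcal Y_k$, and $f_k(x,u,y_k)$ is assumed integrable for all $x,u$. At time $k$ the control is chosen in
\[
U_k(x)=\{u\in\M_k:{\bf c}^k(u,x)\le0\},
\]
where inequalities between vectors are understood componentwise. For a utility function $g:X_N\to\R$, the value functions are
\begin{equation}\label{DP}
J_N=g,\qquad J_k(x)=\sup_{u\in U_k(x)}\E\big[J_{k+1}(f_k(x,u,y_k))\big].
\end{equation}

\section{The Hausdorff Metric and Negligible Sets}\label{METRIC}

We write $K^\eps$ for the open $\eps$-neighborhood of $K\subset\R^n$, and $\HH$ for the one-dimensional Hausdorff measure. An \emph{arc} is a homeomorphic image of a compact interval. The Hausdorff distance between non empty compact sets is
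\[
d_H(K_1,K_2)=\inf\{\eps>0:K_1\subset K_2^\eps,\ K_2\subset K_1^\eps\}.
\]
We shall have no information on the speed of $U(x)$ inside the singular set. We therefore measure displacements first with a distance which ignores that set.

\begin{Def}
Let $Z\subset\R^n$ be compact. Denote by $\LL_Z$ the class of $1$-Lipschitz functions $f:\R^n\to\R$ such that each point of $Z$ has a neighborhood where $f$ is constant, and put
\[
\rho_Z(u,v)=\sup_{f\in\LL_Z}|f(u)-f(v)|\le|u-v|.
\]
We call $Z$ {\bf negligible} if $\rho_Z(u,v)=|u-v|$ for all $u,v\in\R^n$.
\end{Def}

If $f\in\LL_Z$, then $f(Z)$ is finite. Since $f$ maps connected sets onto intervals and does not increase $\HH$,
\begin{equation}\label{conn}
\rho_Z(u,v)\le\HH(\Gamma\setminus Z)\qquad\text{for every connected set $\Gamma$ containing $u$ and $v$.}
\end{equation}
Let $\rho^\eps(u,v)$ be the infimum, over polygonal paths from $u$ to $v$, of the length travelled outside $Z^\eps$. Then $\rho^\eps(u,\cdot)\in\LL_Z$. Conversely, any $f\in\LL_Z$ is locally constant on $Z^\eps$ for small $\eps$, and then $|f(u)-f(v)|\le\rho^\eps(u,v)$. As the functions $\rho^\eps$ are equi-Lipschitz,
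\begin{equation}\label{approx}
\rho^\eps\uparrow\rho_Z\quad\text{as $\eps\downarrow0$, uniformly on bounded sets.}
\end{equation}

\begin{prop}\label{CHAR}
For a compact set $Z\subset\R^n$ the following are equivalent:
\begin{description}
\item[$a$)] $Z$ is negligible;
\item[$b$)] there is $\kappa>0$ such that $\rho_Z(u,v)\ge\kappa|u-v|$ for all $u,v\in Z$;
\item[$c$)] $Z$ is totally disconnected, and $\HH(\Gamma\cap Z)=0$ for every arc $\Gamma$ with $\HH(\Gamma\setminus Z)<\infty$.
\end{description}
\end{prop}

The proof rests on the next lemma, which is used again in Section \ref{REG}. A \emph{gap} of a compact subset of $\R$ is a bounded component of its complement.

\begin{lem}\label{GEO}
Let $Z$ be compact, totally disconnected and not negligible. There exist a continuous injective map $\gamma:[0,\ell]\to\R^n$ and a perfect null set $C\subset[0,\ell]$, containing $0$ and $\ell$, such that $\gamma$ is affine with unit speed on each gap of $C$, and
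\[
\rho_Z(\gamma(s),\gamma(t))=|s-t|\ \text{ for all $s,t$},\qquad\gamma(C)\subset Z,\qquad\HH(\gamma(C))>0.
\]
\end{lem}

\begin{proof}
If $u\ne v$, the totally disconnected compact set $Z\cup\{u,v\}$ splits into two disjoint compact sets, one containing $u$ and the other $v$. Some $1$-Lipschitz function takes two different constant values near these two sets. Hence $\rho_Z$ is a metric.

For large $R$, the function $(|\cdot|-R)_+$ is $1$-Lipschitz for $\rho_Z$ and for every $\rho^\eps$ with $\eps\le1$. Thus $\rho_Z$-bounded sets are bounded. By compactness, $\rho_Z$ is complete and induces the Euclidean topology. Cutting an almost optimal path in half gives points $w_\eps$ with
\[
\max\{\rho^\eps(u,w_\eps),\rho^\eps(w_\eps,v)\}\le\tfrac12\rho_Z(u,v)+\eps .
\]
They stay bounded as $\eps\to0$, and by (\ref{approx}) any cluster point is a $\rho_Z$-midpoint of $u$ and $v$. A complete metric space with midpoints is geodesic \cite[Theorem 2.4.16]{BBI}.

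Take $p,q$ with $\ell:=\rho_Z(p,q)<|p-q|$, and a $\rho_Z$-isometric map $\gamma:[0,\ell]\to\R^n$ from $p$ to $q$. Let $\Gamma$ be its image and $C_0=\gamma^{-1}(Z)$. If $|u-v|<\dist(u,Z)$, then $\min(|\cdot-u|,|u-v|)\in\LL_Z$, so $\rho_Z(u,v)=|u-v|$. Hence $\gamma$ is locally affine with unit speed outside $C_0$. By (\ref{conn}),
\[
\ell\le\HH(\Gamma\setminus Z)=\ell-\HH(C_0),
\]
so $C_0$ is null. Moreover $|p-q|\le\HH(\Gamma)=\ell+\HH(\gamma(C_0))$, so $\HH(\gamma(C_0))>0$.

Let $C$ be the perfect kernel of $C_0$. Since $C_0\setminus C$ is countable, $\HH(\gamma(C))>0$. For $s<t$ in one gap of $C$,
\[
t-s=\rho_Z(\gamma(s),\gamma(t))\le|\gamma(s)-\gamma(t)|\le\HH(\gamma([s,t]))=t-s ,
\]
so $\gamma$ is affine with unit speed on that gap. It remains to restrict $\gamma$ to $[\min C,\max C]$ and to translate the parameter.
\end{proof}

\begin{proof}[Proof of Proposition \ref{CHAR}]
Clearly $a$) implies $b$), and $c$) implies $a$) by Lemma \ref{GEO}. Assume $b$). By (\ref{conn}), connected subsets of $Z$ have at most one point. Let $\Gamma$ be an arc with $\HH(\Gamma\setminus Z)<\infty$, and let $\Gamma_i$ be the countably many components of $\Gamma\cap Z^\eps$. Again by (\ref{conn}),
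\[
\kappa\sum_i\diam(\Gamma_i\cap Z)\le\sum_i\HH(\Gamma_i\setminus Z)=\HH\big((\Gamma\cap Z^\eps)\setminus Z\big).
\]
The last term tends to $0$ with $\eps$, so $\HH(\Gamma\cap Z)=0$.
\end{proof}

Recall that a set is \emph{purely unrectifiable} if it meets every Lipschitz curve, or equivalently every $C^1$ arc, in an $\HH$-null set.

\begin{prop}\label{CRIT}
Let $Z\subset\R^n$ be compact.
\begin{enumerate}
\item If $Z$ is bi-Lipschitz equivalent to a negligible set $Z'\subset\R^d$, then $Z$ is negligible.
\item If each point of $Z$ is the center of a closed ball $B$ of positive radius with $Z\cap B$ negligible, then $Z$ is negligible.
\item If the orthogonal projections of $Z$ onto $n$ linearly independent lines are null, and in particular if $\HH(Z)=0$, then $Z$ is negligible.
\item If $\HH$ is $\sigma$-finite on $Z$, then $Z$ is negligible if and only if it is purely unrectifiable.
\end{enumerate}
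\end{prop}

\begin{proof}
1. Extend the equivalence to an $L$-Lipschitz map $\Psi:\R^n\to\R^d$. For $f\in\LL_{Z'}$ we have $L^{-1}f\circ\Psi\in\LL_Z$, which gives $b$).

2. A nondegenerate continuum contains nondegenerate subcontinua in every neighborhood of each of its points, so $Z$ is totally disconnected. Every arc is a finite union of subarcs, each of which misses $Z$ or lies in one of the balls. This gives $c$).

3. Let $e$ be a unit vector such that $K=\{e\cdot z:z\in Z\}$ is null. The function $u\mapsto\int_0^{e\cdot u}{\bf 1}_{\R\setminus K^\eps}(t)\,dt$ belongs to $\LL_Z$. Letting $\eps\to0$, we get $\rho_Z(u,v)\ge|e\cdot(u-v)|$. With $n$ independent vectors $e$ this gives $b$).

4. Necessity follows from $c$). By the Besicovitch--Federer theorem \cite[Theorem 18.1]{Mat}, a measurable purely unrectifiable set of finite $\HH$ measure has null projection onto almost every line. The same is then true for countable unions of such sets, and 3 applies.
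\end{proof}

\begin{oss}
If $K\subset\R$ is a compact null set of Hausdorff dimension one, then $K\times\dots\times K\subset\R^n$ is negligible and has dimension $n$.

On the other hand, remove from the von Koch arc, with endpoints $p,q$, a family of open subarcs with dense union and with diameters of sum $s<|p-q|$. The remaining set $Z$ is totally disconnected and purely unrectifiable. Any $f\in\LL_Z$ maps the whole arc onto an interval of length at most $s$. Hence $\rho_Z(p,q)\le s$, and $Z$ is not negligible.
\end{oss}

\section{Main Notations and Definitions}\label{NOT}

The following conventions hold in the rest of the paper.
\begin{enumerate}
\item $\M\subset\R^n$ is compact, $A\subset\R^m$ is open, $\emptyset\ne X\subset A$, and ${\bf c}=(c_1,\dots,c_j):\M\times A\to\R^j$ is continuous. The number $j$ is arbitrary.
\item For $x\in X$ we set
\[
U(x)=\{u\in\M:{\bf c}(u,x)\le0\},\qquad U^\circ(x)=\{u\in\M:c_i(u,x)<0\text{ for all }i\}.
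\]
A pair $(u,x)$ is \emph{admissible} if $x\in X$ and $u\in U(x)$. Its set of active indices is $I(u,x)=\{i:c_i(u,x)=0\}$.
\item $X$ is \emph{quasiconvex}, with constant $a(X)$, if any $x,y\in X$ are joined in $X$ by a curve of length at most $a(X)|x-y|$. This is implied by the property $(CON)$ of \cite{PS}.
\item Suppose that $\M$ is a $C^1$ submanifold near $u$ and that the $c_i$, $i\in I$, are $C^1$ near $(u,x)$. We then say that the data with indices in $I$ are \emph{smooth at} $(u,x)$, and we define
\[
\theta_I(u,x)=\sup_{|h|=1}\ \min\big\{|w|:\ w\in T_u\M,\ \ d_uc_i(w)+d_xc_i(h)\le0\ \ \forall i\in I\big\}.
\]
Here $d_u,d_x$ are the partial differentials at $(u,x)$, and $\min\emptyset=\infty$.
\end{enumerate}

\begin{Def}\label{TAU}
Let $0\le\tau<\infty$, let $(\bar u,\bar x)$ be admissible, and put $I=I(\bar u,\bar x)$. The pair is {\bf $\tau$-regular} if either $I=\emptyset$, or the data with indices in $I$ are smooth at $(\bar u,\bar x)$ and, for every $\tau'>\tau$,
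\[
\theta_I(u,x)\le\tau'\quad\text{for all $(u,x)$ close enough to $(\bar u,\bar x)$ with $x\in X$, $u\in U^\circ(x)$.}
\]
\end{Def}

\begin{oss}\label{SEMI}
The function $\theta_I$ is lower semicontinuous, because bounded solutions of the linearized inequalities pass to the limit.

Suppose that the \emph{Mangasarian--Fromovitz condition} holds at $(\bar u,\bar x)$: the active data are smooth there, and some $w_0\in T_{\bar u}\M$ satisfies $d_uc_i(w_0)<0$ for all $i\in I=I(\bar u,\bar x)$. Then $\tau=\theta_I(\bar u,\bar x)$ is finite, and the pair is $\tau$-regular. Indeed, if $w$ solves the inequalities for $\bar h$, then $w+\eps w_0$ solves them strictly. Its projection onto $T_u\M$ still solves them for $(u,x,h)$ near $(\bar u,\bar x,\bar h)$, and the unit sphere is compact.
\end{oss}

\begin{oss}
Definition \ref{TAU} does not imply an error bound. For $c=(u_1-x)^2-u_2^3(1-u_2)$ on a large disc we have $\theta_{\{1\}}\le1$. Yet the point $(x,-t)$, $t>0$, has distance $t$ from $U(x)$ and violates the constraint only by $t^3+t^4$.
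\end{oss}

\begin{Def}
$\M$ is a $d$-dimensional {\bf Lipschitz manifold} if it is covered by relatively open sets $W$ with bi-Lipschitz charts $\psi$ from $W$ onto open sets $V\subset\R^d$. It is {\bf regular outside} a compact set $Z\subset\M$ if the charts can be chosen with $\psi^{-1}$ of class $C^1$ on $\psi(W\setminus Z)$. In that case $\M\setminus Z$ is a $C^1$ submanifold.
\end{Def}

\section{The Lipschitz Regularity of the Admissible Sets and of the Value Function}\label{REG}

We begin with the results on the multifunction $U$.

\begin{teo}\label{MAIN}
Let $\M$, ${\bf c}$, $X$ be as in Section \ref{NOT}, with $X$ quasiconvex, and let $Z\subset\M$ be compact. Assume that
\begin{description}
\item[$i$)] $U(x)\ne\emptyset$ for every $x\in X$;
\item[$ii$)] $U^\circ(x)$ is dense in $U(x)$ for every $x\in X$;
\item[$iii$)] every admissible pair $(u,x)$ with $u\notin Z$ is $\tau$-regular.
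\end{description}
Then, for all $x,y\in X$ and $u\in U(x)$, there is $v\in U(y)$ with $\rho_Z(u,v)\le a(X)\tau|x-y|$. In particular, if $Z$ is negligible,
\begin{equation}\label{est}
d_H(U(x),U(y))\le a(X)\,\tau\,|x-y|\qquad\forall\,x,y\in X.
\end{equation}
\end{teo}

The next theorem shows that the condition on $Z$ is exact, even for one constraint, one state variable and a nonvanishing gradient.

\begin{teo}\label{CONV}
Let $\M$ be a compact Lipschitz manifold of dimension $d\ge1$, regular outside a compact set $Z\subset\M$. If $Z$ is not negligible, there exist a compact interval $X$ and a continuous function $c:\M\times\R\to\R$, of class $C^1$ on $(\M\setminus Z)\times\R$, such that $i$) and $ii$) hold,
\begin{equation}\label{strong}
\|d_uc\|\ge\max\{1,|\partial_xc|\}\qquad\text{wherever $c(u,x)\le0$ and $u\notin Z$,}
\end{equation}
and $U$ is not $d_H$-Lipschitz on $X$.
\end{teo}

Condition (\ref{strong}) implies $iii$) with $\tau=1$. Thus, on such a manifold, the hypotheses of Theorem \ref{MAIN} force $U$ to be Lipschitz for all ${\bf c}$, $X$ and $\tau$ \emph{if and only if} $Z$ is negligible.

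For comparison, we recall the hypotheses of \cite[Theorem 4.1]{PS}. There $\M$ is a compact Lipschitz manifold of dimension $d\ge j$, $X$ has the property $(CON)$, and $i$) holds. Outside a closed set $\D\subset\M$ the data are $C^1$, and $d_u{\bf c}$ is onto at admissible pairs. In both cases {\bf (A)} and {\bf (B)}, $U(x)\setminus\D$ is dense in $U(x)$. Finally, $\|R^{-1}d_x{\bf c}\|\le\tau_0$ at all admissible pairs with $u\notin\D$, for every invertible $j\times j$ submatrix $R$ of the Jacobian of ${\bf c}(\cdot,x)$ in a chart chosen at $u$. The inverse charts have Lipschitz constants at most $\Lip_\M$.

\begin{cor}\label{PSCOR}
Assume the hypotheses of \cite[Theorem 4.1]{PS}, in case {\bf (A)} or {\bf (B)}. Suppose that there is a negligible set $Z\subset\M$ such that the data are smooth at every admissible pair with $u\notin Z$. Then (\ref{est}) holds with
\[
\tau=\sup\{\theta_{\{1,\dots,j\}}(u,x):x\in X,\ u\in U(x)\setminus\D\}\le\tau_0\Lip_\M .
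\]
\end{cor}

One can take $Z=\emptyset$ in case {\bf (A)}. One can also do so in case {\bf (B)} when $\M$ and ${\bf c}$ are $C^1$, whatever the size of $\D$. Note that Theorem \ref{CONV} concerns the coordinate-free bound $iii$). We do not claim that its examples satisfy the chart-dependent bound on all submatrices $R$; Example \ref{BOX} does satisfy it.

\begin{cor}\label{EXACT}
Let $X$ be open and convex, let $i$) and $ii$) hold, and let $Z\subset\M$ be negligible. Suppose that the Mangasarian--Fromovitz condition holds at every admissible pair with $u\notin Z$ and $I(u,x)\ne\emptyset$. Then the best $d_H$-Lipschitz constant of $U$, finite or not, equals the supremum of $\theta_{I(u,x)}(u,x)$ over these pairs (with $\sup\emptyset=0$).
\end{cor}

For the control problem we obtain the following estimate.

\begin{teo}\label{VALUE}
Consider (\ref{DS})--(\ref{DP}) with $g$ Lipschitz. Suppose that, for each $k<N$:
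\begin{description}
\item[1)] $(\M_k,{\bf c}^k,X_k)$ satisfies the hypotheses of Theorem \ref{MAIN}, with a negligible set $Z_k$ and constants $a_k=a(X_k)$ and $\tau_k$;
\item[2)] almost surely, $f_k(\cdot,\cdot,y_k)$ is Lipschitz on $X_k\times\M_k$, for the Euclidean norm, with an integrable constant $V_k(y_k)$.
\end{description}
Then every $J_k$ is Lipschitz, and
\begin{equation}\label{rec}
\Lip(J_k)\le\Lip(J_{k+1})\,\E[V_k(y_k)]\,\sqrt{1+a_k^2\tau_k^2},\qquad 0\le k<N.
\end{equation}
\end{teo}

We first derive Theorem \ref{VALUE} and the corollaries from Theorem \ref{MAIN}. The proofs of Theorems \ref{MAIN} and \ref{CONV} come afterwards.

\begin{proof}[Proof of Theorem \ref{VALUE}]
Suppose that $J_{k+1}$ is Lipschitz. Then $\Psi(x,u)=\E[J_{k+1}(f_k(x,u,y_k))]$ is Lipschitz with constant $L=\Lip(J_{k+1})\E[V_k(y_k)]$. Given $x,x'\in X_k$ and $u\in U_k(x)$, choose $u'\in U_k(x')$ with $|u-u'|\le a_k\tau_k|x-x'|$. Then
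\[
\Psi(x,u)\le J_k(x')+L\sqrt{1+a_k^2\tau_k^2}\;|x-x'|.
\]
Take the supremum over $u$, exchange $x$ and $x'$, and use backward induction.
\end{proof}

\begin{oss}
The square root in (\ref{rec}) replaces the factor $1+a_k\tau_0\Lip_{\M_k}$ of \cite[Theorem 4.4]{PS}, and equality can hold at every step. Take $c=u-\tau x$, $f_k=(x+\tau u)/\sqrt{1+\tau^2}$, $g(x)=x$, $X_k=[-R_k,R_k]$ and $\M_k=[-\tau R_k-1,\tau R_k+1]$, with $R_k$ increasing fast enough. Then $V_k=a_k=1$ and $J_k(x)=(1+\tau^2)^{(N-k)/2}x$.

Negligibility is needed here too. Let $U$ be as in Theorem \ref{CONV}, and let $B\supset\M$ be a ball. Take $N=1$, the state $(x,p)\in X\times B$, $f_0=u-p$ and $g=-|\cdot|$. Then $J_0(x,p)=-\dist(p,U(x))$, which is not Lipschitz.
\end{oss}

\begin{proof}[Proof of Corollary \ref{PSCOR}]
Let $u\in U(x)\setminus\D$. Since $d_u{\bf c}$ is onto, some tangent direction strictly decreases all the constraints, so $u\in\overline{U^\circ(x)}$. Such points are dense in $U(x)$, which gives $ii$).

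Given $h$, complete the vector $-R^{-1}d_x{\bf c}(h)$ with zeros and apply the differential of the inverse chart. This gives $w\in T_u\M$ with $d_u{\bf c}(w)+d_x{\bf c}(h)=0$ and $|w|\le\tau_0\Lip_\M|h|$. Hence $\tau\le\tau_0\Lip_\M$. By density and lower semicontinuity, $\theta_{\{1,\dots,j\}}\le\tau$ at every admissible pair where the data are smooth. Since $\theta_I\le\theta_{\{1,\dots,j\}}$, we obtain $iii$).
\end{proof}

\begin{proof}[Proof of Corollary \ref{EXACT}]
The upper bound follows from Remark \ref{SEMI} and Theorem \ref{MAIN}. Conversely, let $U$ be $L$-Lipschitz, let $(u,x)$ be one of the pairs in the statement, and let $|h|=1$. For small $t>0$ choose $u_t\in U(x+th)$ with $|u_t-u|\le Lt$. Any cluster point of $(u_t-u)/t$ as $t\to0$ lies in $T_u\M$, has norm at most $L$, and solves the active linearized inequalities.
\end{proof}

The idea of the proof of Theorem \ref{MAIN} is to follow the minimum of a function $f\in\LL_Z$ over $U(x)$ while $x$ runs along a curve. If the minimum is attained in $Z$, it cannot increase for a while, because $f$ is constant near the minimum point. Otherwise we use the following local estimate.

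\begin{lem}\label{LOCAL}
Let $(\bar u,\bar x)$ be $\tau$-regular, with $\bar u\in\overline{U^\circ(\bar x)}$. Let $\xi:[0,\ell]\to X$, $\ell>0$, be $1$-Lipschitz with $\xi(0)=\bar x$. Then
\[
\limsup_{s\downarrow0}\frac{\dist(\bar u,U(\xi(s)))}{s}\le\tau.
\]
\end{lem}

We postpone the proof of the lemma.

\begin{proof}[Proof of Theorem \ref{MAIN}]
The map $U$ is upper semicontinuous, since ${\bf c}$ is continuous and $\M$ is compact. It is lower semicontinuous by $ii$), since a point of $U^\circ(x)$ remains admissible for nearby states.

Let $\xi:[0,\ell]\to X$ be a $1$-Lipschitz curve from $x$ to $y$, with $\ell\le a(X)|x-y|$. For $f\in\LL_Z$ the function
\[
\Phi(t)=\min\{f(v):v\in U(\xi(t))\}
\]
is continuous. We claim that
\begin{equation}\label{phi}
\Phi(\ell)\le\Phi(0)+\tau\ell.
\end{equation}
Otherwise $\Phi(\ell)>\Phi(0)+\tau'\ell$ for some $\tau'>\tau$. Let $t<\ell$ be the last point at which $\Phi(t)=\Phi(0)+\tau't$. Then
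\begin{equation}\label{contra}
\Phi(t+s)>\Phi(t)+\tau's\qquad\text{for }0<s\le\ell-t.
\end{equation}
Let $\bar u$ minimize $f$ over $U(\xi(t))$. If $\bar u\in Z$, then $f=\Phi(t)$ on a neighborhood of $\bar u$. For small $s$ this neighborhood meets $U(\xi(t+s))$, so $\Phi(t+s)\le\Phi(t)$. If $\bar u\notin Z$, Lemma \ref{LOCAL} gives, for small $s$,
\[
\Phi(t+s)\le\Phi(t)+\dist(\bar u,U(\xi(t+s)))\le\Phi(t)+\tau's.
\]
Both cases contradict (\ref{contra}), and (\ref{phi}) is proved.

Now let $u\in U(x)$ and take $f=\rho^\eps(u,\cdot)$. Then $\Phi(0)=0$, so there is $v_\eps\in U(y)$ with $\rho^\eps(u,v_\eps)\le\tau\ell$. By (\ref{approx}), any cluster point $v\in U(y)$ of $v_\eps$ as $\eps\to0$ satisfies $\rho_Z(u,v)\le\tau\ell$. If $Z$ is negligible, (\ref{est}) follows by exchanging $x$ and $y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LOCAL}]
If $I=I(\bar u,\bar x)$ is empty, then $\bar u$ remains admissible for nearby states. Otherwise fix $\eps>0$ and put $\tau'=\tau+\eps$.

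{\bf (Choice of a chart).} Let $\Pi$ be the orthogonal projection onto $T=T_{\bar u}\M$. The map $u\mapsto\Pi(u-\bar u)$ is a $C^1$ chart near $\bar u$. Call $\phi$ its inverse and put $\varphi_i(v,x)=c_i(\phi(v),x)$. Let $B\subset T$ and $B'\subset A$ be the closed balls of radius $r$ about $0$ and $\bar x$. For small $r$:
\begin{itemize}
\item $\phi$ is $(1+\eps)$-Lipschitz on $B$;
\item $\varphi_i$ is $C^1$ near $B\times B'$ for $i\in I$, and negative on $B\times B'$ for $i\notin I$;
\item if $v\in B$, $x\in B'\cap X$ and $\phi(v)\in U^\circ(x)$, then for each $h\in\R^m$ there is $w\in T$ with
\begin{equation}\label{step}
|w|\le\tau'|h|,\qquad D\varphi_i(v,x)(w,h)\le0\quad\forall i\in I.
\end{equation}
\end{itemize}
The last property follows from Definition \ref{TAU}, because each $w'\in T_{\phi(v)}\M$ equals $D\phi(v)\Pi w'$, and $|\Pi w'|\le|w'|$. Let $\mu$ be a common nondecreasing modulus of continuity of the $D\varphi_i$, $i\in I$, on $B\times B'$.

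{\bf (Construction of a polygon).} Let $0<s\le\min\{\ell,r,r/(2\tau')\}$ and $b=(1+\tau')s$. Take any $v_0\in T$ with $|v_0|\le r/2$ and $\phi(v_0)\in U^\circ(\bar x)$. Choose $\eta>0$ with $\varphi_i(v_0,\bar x)\le-\eta$ for all $i$, and then an integer $p$ with $b\,\mu(b/p)<\eta$. Put $x_l=\xi(ls/p)$. We construct $v_0,\dots,v_p$ such that
\begin{equation}\label{ind}
|v_l-v_0|\le\frac lp\,\tau's,\qquad\varphi_i(v_l,x_l)\le-\eta+\frac lp\,b\,\mu(b/p)\quad\forall i\in I.
\end{equation}
If (\ref{ind}) holds for some $l$, then $v_l\in B$ and $\phi(v_l)\in U^\circ(x_l)$. For $l<p$, apply (\ref{step}) at $(v_l,x_l)$ with $h=x_{l+1}-x_l$, and set $v_{l+1}=v_l+w$. The first inequality in (\ref{ind}) holds for $l+1$. The segment from $(v_l,x_l)$ to $(v_{l+1},x_{l+1})$ therefore lies in $B\times B'$, and its length is at most $b/p$. The mean value theorem gives the second inequality.

{\bf (Conclusion).} We have $\phi(v_p)\in U(\xi(s))$, so
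\[
\dist(\bar u,U(\xi(s)))\le(1+\eps)(|v_0|+\tau's).
\]
The range of $s$ does not depend on $v_0$, and $v_0$ can be taken arbitrarily close to $0$. Hence the distance is at most $(1+\eps)(\tau+\eps)s$ for all small $s$, and $\eps$ is arbitrary.
\end{proof}

We now prepare the proof of Theorem \ref{CONV}. We shall let a subset of $Z$ grow at an unbounded rate, and surround it with disjoint bodies which are born and die at points of $Z$ and which move at bounded speed.

Let $Z\subset\R^d$ be compact. Take a point $z\in Z$, a smooth function $\chi:S^{d-1}\to[0,1]$, and smooth functions $0<e\le\sigma$ on a bounded interval $(\alpha,\beta)$. Suppose that $|e'|,|\sigma'|\le2$ and that $\sigma$ tends to $0$ at both ends. Put $R(\omega,x)=(1-\chi(\omega))e(x)+\chi(\omega)\sigma(x)$. We call
\[
\Lambda=\{(z+r\omega,x):\ \alpha<x<\beta,\ |\omega|=1,\ 0\le r\le R(\omega,x)\}
\]
a \emph{lens} with center $z$, axis $\{z\}\times(\alpha,\beta)$ and width $\sup\sigma$. It is \emph{round} if $e=\sigma$. Its closure is obtained by adding the \emph{tips} $(z,\alpha)$ and $(z,\beta)$. The function
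\[
c_\Lambda(z+r\omega,x)=\sigma(x)\Big(\frac r{R(\omega,x)}-1\Big)
\]
is continuous on $\R^d\times(\alpha,\beta)$ and smooth for $r>0$. We have $\Lambda=\{c_\Lambda\le0\}$, and each $x$-section of $\Lambda$ is the closure of the same section of the open set $\Lambda^\circ=\{c_\Lambda<0\}$. For $0<r\le R$,
\begin{equation}\label{lens}
|\nabla_uc_\Lambda|\ge\frac\sigma R\ge1,\qquad
|\partial_xc_\Lambda|\le2\Big(1-\frac rR\Big)+2\,\frac\sigma R\,\frac rR\le2\,\frac\sigma R\le2|\nabla_uc_\Lambda|.
\end{equation}

\begin{lem}\label{GLUE}
Let $G\subset Z\times\R$ be closed. Let $\Lambda_1,\Lambda_2,\dots$ be a non empty, finite or countable family of pairwise disjoint lenses with axes in $G$. Assume that, for each $\eps>0$, only finitely many have width larger than $\eps$. Then there is a continuous $c:\R^d\times\R\to\R$, smooth outside $Z\times\R$, such that
\[
\{c\le0\}=G\cup\bigcup_i\Lambda_i,\qquad c=c_{\Lambda_i}\ \text{ on }\Lambda_i.
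\]
Moreover $|\nabla_uc|\ge\max\{1,\frac12|\partial_xc|\}$ wherever $c\le0$ and $u\notin Z$.
\end{lem}

\begin{proof}
Let $G_0=G\setminus\bigcup_i\Lambda_i^\circ$ and $\Omega=\R^{d+1}\setminus G_0$. The closed set $G_0$ contains all the tips, and also every point each of whose neighborhoods meets infinitely many lenses. Indeed, these points lie in $G$, and by disjointness they lie in no $\Lambda_i^\circ$. Thus the sets $\Lambda_i\cap\Omega$ form a locally finite family of closed subsets of $\Omega$.

Write $c_i=c_{\Lambda_i}$ and $\varrho=\dist(\cdot,G_0)$. The sets
\[
O_0=\Omega\setminus\bigcup_i\Lambda_i,\qquad
O_i=\{(u,x)\in\Omega:\alpha_i<x<\beta_i,\ c_i<\varrho\}\setminus\bigcup_{l\ne i}\Lambda_l
\]
form an open cover of $\Omega$. Let $(\psi_i)_{i\ge0}$ be a subordinate, locally finite, smooth partition of unity, and let $c_0$ be smooth on $\Omega$ with $0<c_0<\varrho$. Define $c=\sum_{i\ge0}\psi_ic_i$ on $\Omega$, and $c=0$ on $G_0$.

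Then $c=c_i$ on $\Lambda_i$, and $c>0$ on $O_0$, which is the complement of $G\cup\bigcup_i\Lambda_i$. The function $c$ is continuous on $\Omega$ and smooth outside $Z\times\R$. Its positive part is at most $\varrho$, so it is continuous at the points of $G_0$. Its negative part is $\sum_{i\ge1}|c_i|{\bf 1}_{\Lambda_i}$. The terms of this sum are continuous on $\R^{d+1}$, are nonzero on disjoint sets, and are bounded by the widths, so the sum converges uniformly. Hence $c$ is continuous.

Finally, a point with $c\le0$ and $u\notin Z$ lies in some $\Lambda_i$ and is a limit of points of $\Lambda_i^\circ$. The derivatives of $c$ and $c_i$ therefore agree there, and (\ref{lens}) applies.
\end{proof}

We shall use the following elementary fact to choose radii. If a function on an open interval is locally bounded below by positive constants, it has a smooth positive strict minorant whose derivative is bounded by $1/2$ in absolute value. A locally finite sum of sufficiently small bump functions has these properties.

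\begin{proof}[Proof of Theorem \ref{CONV}]
We divide the proof into steps.

{\bf (Reduction to $\R^d$).} By Proposition \ref{CRIT}, there is $z_0\in Z$ such that $Z\cap B$ is not negligible for any closed ball $B$ of positive radius about $z_0$. Let $\psi:W\to V$ be a chart at $z_0$. For small $B$, the set $Z'=\psi(Z\cap B)$ is not negligible, again by Proposition \ref{CRIT}, and its closed neighborhood $K$ of radius $\delta=\diam Z'$ lies in $V$.

We shall construct, for $Z'$, a set $G$ and lenses of width at most $\delta$ as in Lemma \ref{GLUE}. The resulting function $c'$ will satisfy $i$) and $ii$) on a compact interval $X$, where its admissible set will not be Lipschitz. This suffices. Indeed, take $\zeta\in C_c^\infty(V;[0,1])$ equal to $1$ near $K$, and put
\[
c(u,x)=\zeta(\psi(u))\,c'(\psi(u),x)+1-\zeta(\psi(u))\quad\text{for }u\in W,
\]
and $c=1$ for $u\notin W$. The admissible sets of $c$ and $c'$ correspond under the bi-Lipschitz map $\psi$. Where $c\le0$ and $u\notin Z$, we have $\|d_uc\|\ge|\nabla_uc'|/\Lip(\psi^{-1})$. Multiplying $c$ by a constant and rescaling $x$, we obtain (\ref{strong}). From now on we write $Z$ for $Z'$.

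{\bf (A filling procedure).} Suppose that we are given:
\begin{itemize}
\item a nondecreasing family of non empty compact sets $F(x)\subset Z$, $x\ge0$, constant for $x\ge\ell>0$, whose graph $G=\{(u,x):x\ge0,\ u\in F(x)\}$ is closed;
\item a countable set $P=\{z_1,z_2,\dots\}\subset F(\ell)$, listed without repetitions;
\item a closed set $Q\subset\R^{d+1}$.
\end{itemize}
For $z\in P$ let $t_z=\min\{x:z\in F(x)\}$. Put $Q_0=Q$. Given the closed set $Q_{l-1}$, consider the open set
\[
\{x\in(t_{z_l},2\ell):(z_l,x)\notin Q_{l-1}\}.
\]
Over each of its components place a round lens with center $z_l$, disjoint from $Q_{l-1}$ and with $|\sigma'|\le1/2$. Choose these lenses so that their widths add up to at most $2^{-l}\delta$. Let $Q_l$ be the closure of their union with $Q_{l-1}$.

All these round lenses are pairwise disjoint, miss $Q$, and have axes in $G$. Taking the closure at stage $l$ adds only points of $\{z_l\}\times\R$. So a point $(z_l,x)\in Q_{l-1}$ belongs to $Q$ or to a lens of an earlier stage. Consequently,
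\begin{equation}\label{fill}
z\in P,\quad t_z<x\le\ell,\quad(z,x)\notin Q\quad\Longrightarrow\quad(z,x)\text{ lies in a lens.}
\end{equation}
When Lemma \ref{GLUE} is applied, $U(x)$ is the union of $F(x)$ and of the $x$-sections of the lenses. These sections lie in $\overline{U^\circ(x)}$. To prove $ii$), it is therefore enough to find a dense set of points $z\in F(x)$ for which $(z,x)$ lies in a lens.

\medskip
{\bf Case (I): $Z$ contains a nondegenerate continuum.} By the order arc theorem \cite[Theorem 14.6]{IN}, a point of a nondegenerate continuum is joined to the whole continuum by a strictly increasing, $d_H$-continuous family of subcontinua. Let $K_t\subset Z$, $0\le t\le1$, be such a family.

For $i\ge1$ put $t_i=1-2^{-i}$, choose $q_i\in K_{t_{i+1}}\setminus K_{t_i}$, and let $r_i=\dist(q_i,K_{t_i})$. Then $r_i>0$ and $r_i\to0$. Define
\[
x_1=1,\qquad x_{i+1}=x_i+2^{-i}r_i,\qquad\ell=\lim_ix_i,\qquad X=[1,\ell].
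\]
Let $t(\cdot):[0,\ell]\to[0,1]$ be an increasing homeomorphism with $t(x_i)=t_i$, and put $F(x)=K_{t(\min(x,\ell))}$. Choose an infinite set $\Sigma$ of indices along which $q_i$ converges to a point $q$, and let
\[
Q=\{(q,\ell)\}\cup\bigcup_{i\in\Sigma}\{(u,x_i):|u-q_i|\le r_i/2\}.
\]
This set is closed and meets $G$ only at $(q,\ell)$.

For $x>0$ the continuum $F(x)$ has no isolated points. We can therefore choose a countable $P\subset F(\ell)\setminus\{q\}$ such that $P\cap F(x)$ is dense in $F(x)$ for every rational $x>0$. By the continuity of $F$, the set $\{z\in P:t_z<x\}$ is dense in $F(x)$ for every $x\in X$. Apply the filling procedure and Lemma \ref{GLUE}. Then $i$) is clear, and $ii$) follows from (\ref{fill}).

For $i\in\Sigma$ we have $q_i\in U(x_{i+1})$, while $U(x_i)$ misses the ball of radius $r_i/2$ about $q_i$. Hence
\[
d_H(U(x_i),U(x_{i+1}))\ge r_i/2=2^{i-1}(x_{i+1}-x_i),
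\]
and $U$ is not Lipschitz.

\medskip
{\bf Case (II): $Z$ is totally disconnected.} Take $\gamma$, $\ell$ and $C$ from Lemma \ref{GEO}, and put $F(x)=\gamma(C\cap[0,x])$. Choose $x_0>0$ such that, with $X=[x_0,\ell]$,
\begin{equation}\label{pos}
\HH(\gamma(C\cap X))>0.
\end{equation}
The function $\nu=\rho_Z(\gamma(0),\cdot)$ is $1$-Lipschitz, and $\nu(\gamma(t))=t$.

{\bf (Bridging the gaps).} To each gap $(a,b)$ of $C$ we associate a lens with center $\gamma(a)$ over the interval $(a,2b-a)$. We call it a \emph{bridge}. Let $v$ be the unit velocity of $\gamma$ on $(a,b)$. Choose $\chi$ with $0\le\chi(\omega)\le(\omega\cdot v)_+$ and $\chi(v)=1$, and set
\[
\sigma(x)=\frac{(x-a)(2b-a-x)}{b-a}.
\]
Then $|\sigma'|\le2$, and the width is $\sigma(b)=b-a=|\gamma(b)-\gamma(a)|\le\delta$. Choose $e\le\sigma$ so small that
\begin{equation}\label{small}
e(x)<a-b'\quad\text{for every gap $(a',b')$ with $a'<a$ and $2b'-a'>x$.}
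\end{equation}
This is possible. We have $b'<a$ because $C$ is perfect. Moreover the gaps in (\ref{small}) are longer than $x-a$, so only finitely many occur while $x$ stays in a compact subset of $(a,2b-a)$. Note that the bridge contains $(\gamma(b),b)$.

Put $\lambda=(\sigma(x)-e(x))/2$. The points $\gamma(a)+r\omega$ with $0\le r\le2\lambda(\omega\cdot v)_+$ fill the closed ball of radius $\lambda$ about $\gamma(a+\lambda)$. The $x$-section of the bridge lies within distance $e(x)$ of this ball. On that section we therefore have
\begin{equation}\label{range}
a-e(x)\le\nu\le a+\sigma(x)\le b.
\end{equation}
By (\ref{small}) and (\ref{range}), the bridges are pairwise disjoint.

{\bf (Density).} Let $Q$ be the closure of the union of the bridges. Their diameters tend to zero. So $Q$ consists of the bridges, their tips, and points of the form $(\gamma(t),t)$ with $t\in C$. Let $P=\gamma(C')$, where $C'$ is a countable dense subset of $C$ containing no endpoint of a gap. Apply the filling procedure, and then apply Lemma \ref{GLUE} to the bridges and the round lenses together. Again $i$) is clear.

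Let $x\in X$, $t\in C'$ and $t<x$. If $(\gamma(t),x)\in Q$, this point lies in a bridge. Otherwise it lies in a round lens, by (\ref{fill}). Now every $t\in C\cap[0,x]$ is in the closure of $C'\cap[0,x)$, unless $t=x$ is the right endpoint of a gap. In the latter case $(\gamma(t),x)$ lies in the bridge of that gap. This proves $ii$).

{\bf (Failure of the Lipschitz estimate).} For each $s\in X$ and $w\in U(s)$, there is $s'\in C\cap[0,s]$ such that
\begin{equation}\label{anchor}
|w-\gamma(s')|\le2(s-s'),\qquad\nu(w)\le\frac{t_0+s}2\quad\text{for all }t_0\in C\cap(s',s].
\end{equation}
Indeed, if $w\in F(s)$, take $s'$ with $\gamma(s')=w$. If $(w,s)$ is in the bridge of $(a,b)$, take $s'=a$ and use (\ref{range}) and $b\le t_0$. If $(w,s)$ is in a round lens, let $\gamma(s')$ be its center. Then $|w-\gamma(s')|\le(s-s')/2$, and so $\nu(w)\le(s'+s)/2$.

Suppose that $U$ is $L$-Lipschitz on $X$, with $L\ge2$. Fix $t_0<t_1$ in $C\cap X$. Let $t$ be the least element of $C\cap[t_0,t_1]$ such that
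\[
|\gamma(t_1)-\gamma(t)|\le L(t_1-t).
\]
Assume that $t>t_0$. Choose $s\in(t_0,t)$ so close to $t$ that $t-L(t-s)>(t_0+s)/2$. Since $\gamma(t)\in U(t)$, there is $w\in U(s)$ with $|w-\gamma(t)|\le L(t-s)$. Then $\nu(w)>(t_0+s)/2$, so the point $s'$ in (\ref{anchor}) satisfies $t_0\le s'<t$. Moreover
\[
|\gamma(t_1)-\gamma(s')|\le L(t_1-t)+L(t-s)+2(s-s')\le L(t_1-s'),
\]
which contradicts the choice of $t$.

Thus $t=t_0$, and $\gamma$ is $L$-Lipschitz on the null set $C\cap X$. This contradicts (\ref{pos}) and completes the proof.
\end{proof}

\section{An Application to Controls in a Box}\label{APP}

In the asset-allocation model of \cite[Section 5]{PS} the controls range in a square, which is cut there into boundaries of rectangles. The nonsmooth set of each boundary consists of four vertices, so it is negligible and Corollary \ref{PSCOR} applies. The edges of a three-dimensional box are not negligible, and on its boundary the conclusion can fail even for a polynomial constraint.

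\begin{ex}\label{BOX}
Let $\M$ be the boundary of $[-1,1]\times[0,1]^2$, let $X=[-\frac12,\frac12]$, and let
\[
c(u,x)=u_1^3+u_2+u_3-x.
\]
The only local minimum point of $c(\cdot,x)$ on $\M$ is $(-1,0,0)$, where $c<0$. Hence $i$) and $ii$) hold.

Let $e_1,e_2,e_3$ be the standard basis. On an open face parallel to $e_1$ and $e_i$, use affine coordinates with directions $e_i\pm e_1/6$. On the faces $u_1=\pm1$, use $u_2,u_3$. Complete the atlas with charts which are affine on each face. In the chosen coordinates all partial derivatives of $c(\cdot,x)$ lie in $[\frac12,\frac32]$, and $\partial_xc=-1$. So $\D$ is the union of the edges, and the hypotheses of \cite[Theorem 4.1]{PS} hold in case {\bf (B)}. Nevertheless
\[
\max\{u_1:u\in U(x)\}=x^{1/3},
\]
so $U$ is not Lipschitz.

The example also meets the hypotheses of \cite[Theorem 4.2]{PS}, if the neighborhoods in assumption $v$) of that theorem may shrink near the edges. That assumption must therefore be read with neighborhoods of uniform size, which is how its proof uses it.
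\end{ex}

Theorem \ref{MAIN} avoids the decomposition. Since the number of constraints is arbitrary, the faces of a solid box can be listed among them. We illustrate this on the model of \cite{PS}, where only the case $Z=\emptyset$ is needed.

At a fixed time, the state $x=(S,B)$ gives the amounts held in stocks and bonds. It ranges in the convex set $X=\{S,B\ge\Delta,\ S+B\le D\}$, where $\Delta>0$. The fractions $(u,v)\in[0,\delta]^2$ transferred between the two assets must satisfy
\[
c_1(u,v,S,B)=S(1-u/\delta)+B(\beta v-q)\le0.
\]
Here $q>0$ is the regulatory ratio, $\lambda^b,\lambda^s\in(0,1)$ are the transaction costs, $\delta=1/(1+q(1-\lambda^b))$ and $\beta=1-\lambda^s+q$.

\begin{prop}
The admissible set of this model is $d_H$-Lipschitz on $X$, with constant $\tau=\delta\sqrt{1+q^2}/\Delta$.
\end{prop}

\begin{proof}
Let $\M$ be a closed disc containing the square in its interior, and add to $c_1$ the constraints $-u$, $u-\delta$, $-v$, $v-\delta$. At $(\delta,0)$ we have $c_1=-qB<0$, so strictly admissible controls exist. All five constraints are affine in the control. Hence $i$), $ii$) and the Mangasarian--Fromovitz condition hold. By Remark \ref{SEMI}, it suffices to solve the active linearized inequalities with $|w|\le\tau|h|$.

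If $c_1<0$, take $w=0$. If $c_1=0$, then $d_xc_1=(1-u/\delta,\ \beta v-q)$ lies in $[0,1]\times[-q,0]$, and it vanishes when $u=\delta$. Thus
\[
w=\Big(\frac\delta S\,\big(d_xc_1(h)\big)_+,\ 0\Big)
\]
solves all the active inequalities, and $|w|\le\tau|h|$. Theorem \ref{MAIN} gives the assertion.
\end{proof}

\end{document}
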